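# Derivation of a worst-case order-optimal algorithm for multiplying hypercomplex numbers with an arbitrarily signed group table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cariow, Cariowa and Knapiński multiply hyperbolic octonions with 118 arithmetic operations instead of 120, although their table is neither associative nor alternative. We ask how much of the total work, additions included, can be saved when the signs of a table are arbitrary. We show that for every finite group of order $N$ and every signing of its table, a product can be computed with $O(N^2/\log N)$ operations. For almost all signings this order is optimal, even if divisions and arbitrary real constants are allowed. With $q$ possible coefficients, $2\le q\le N$, the worst-case cost is $\Theta(N^2\log q/\log N)$. For dyadic sign tables $(4+o(1))N^2/\log_2N$ operations suffice. Almost all Latin squares, by contrast, need $\Omega(N^2)$. For the hyperbolic octonions themselves we reduce 118 operations to 92, binary shifts being excluded from both counts.

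## 1. Introduction

Hypercomplex numbers are used in signal processing and in neural networks, where their multiplication is a basic operation. In dimension $N$ the direct method takes $2N^2-N$ real operations. Small-size algorithms usually exchange multiplications for additions. The totals are 118 for the hyperbolic octonions [1] and 120 for the split-octonions [2], and the general method of [3] remains quadratic. Recent bounds for the octonions [4] concern multiplications only. Subquadratic totals are known for tables with much algebraic structure, such as Cayley–Dickson algebras [5] and group algebras, through fast Fourier transforms [6].

The table of [1] belongs to neither family. In it $e_1(e_1\varepsilon_4)=\varepsilon_4$, while $(e_1e_1)\varepsilon_4=-\varepsilon_4$, so it is not even alternative. It is a signed table of the group $\mathbb Z_2^3$, and it still admits a saving. This suggests the question answered here: *how much of the total work can always be saved, whatever the signs are?* We know of no earlier $o(N^2)$ bound, even for dyadic tables.

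For a constant matrix, a logarithmic factor is saved by Lupanov's method of precomputed partial sums [7, 8]. It does not apply directly to a hypercomplex product, where no term occurs in two outputs and no two terms of one output share a variable. We make it applicable by computing unwanted terms that later cancel.

The cancellation is adapted from communication protocols for shifts [9–11]. In particular, dividing the vertices of a cube between two opposite corners is an idea of Ambainis [10] and of Chor, Goldreich, Kushilevitz and Sudan [12]. Arbitrary groups are reached through a theorem of Pyber [13]. The general lower bound uses known techniques: elimination of divisions [14] and counting of programs with free constants [15, 16].

## 2. Preliminary Remarks

Let $G$ be a group of order $N$ and let $\Lambda$ be a set of $q$ real numbers. A *table* is any function $c:G\times G\to\Lambda$. It defines an algebra by $e_ge_h=c(g,h)e_{gh}$. The product of $\sum x_ge_g$ and $\sum b_he_h$ has coordinates

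$$y_k=\sum_{gh=k}c(g,h)\,x_gb_h,\qquad k\in G.\tag{1}$$

A pair $(g,h)$ is a *cell*. We speak of a *sign table* if $\Lambda=\{1,-1\}$ and of a *dyadic* table if $G=\mathbb Z_2^n$.

For the hyperbolic octonions put $\mathbf u=(x_1,x_2,x_3)$, $\mathbf v=(x_5,x_6,x_7)$, $\mathbf p=(b_1,b_2,b_3)$ and $\mathbf r=(b_5,b_6,b_7)$. The eight equations of [1] then read

$$\begin{aligned}
y_0&=x_0b_0+x_4b_4-\mathbf u\cdot\mathbf p+\mathbf v\cdot\mathbf r,\\
y_4&=x_0b_4+x_4b_0+\mathbf u\cdot\mathbf r-\mathbf v\cdot\mathbf p,\\
(y_1,y_2,y_3)&=x_0\mathbf p+x_4\mathbf r+b_0\mathbf u-b_4\mathbf v+\mathbf u\times\mathbf p+\mathbf v\times\mathbf r,\\
(y_5,y_6,y_7)&=x_0\mathbf r-x_4\mathbf p+b_4\mathbf u+b_0\mathbf v-\mathbf u\times\mathbf r-\mathbf v\times\mathbf p.
\end{aligned}\tag{2}$$

As in [1], an algorithm is designed for one fixed table. It is a sequence of operations $+,-,\times,/$ applied to inputs, real constants and earlier results. Let $L(c)$ be the least number of operations that computes (1), counting multiplications by constants too. Clearly $L(c)\le3N^2$.

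We call an algorithm *bilinear without constants* if it has three stages:

1. It builds linear forms in $x$ and linear forms in $b$ by additions and subtractions.
2. It multiplies forms in $x$ by forms in $b$.
3. It adds and subtracts the products.

Sign changes are free in this model. All logarithms are binary unless a base is shown.

We shall prove the following.

**Theorem 1.** *There are absolute constants $C$ and $N_0$ with the following properties. Let $G$ be any group of order $N$ and let $2\le q=|\Lambda|\le N$. Then every table satisfies*

$$L(c)\le C\,\frac{N^2\log q}{\log N}.$$

*If $N\ge N_0$, then all tables except a fraction of at most $q^{-N^2/10}$ satisfy*

$$L(c)>\frac{N^2\log q}{20\log N}.$$

**Theorem 2.** *Let $N=2^n\to\infty$. Every dyadic sign table has a bilinear algorithm without constants that uses $(2+o(1))N^2/n$ multiplications and $(2+o(1))N^2/n$ additions. For each fixed $\delta>0$, almost all dyadic sign tables require more than $(3/4-\delta)N^2/n$ operations in this model.*

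For comparison, every $N\times N$ sign matrix can be applied to a vector with $(1/2+o(1))N^2/n$ additions, by Nechiporuk's theorem (see [8]). Thus, in this model, a typical hypercomplex product costs strictly more than any linear map containing the same number of signs.

**Proposition 3.** *The product (2) can be computed with 38 multiplications, 54 additions and 10 multiplications by $2$ or $1/2$.*

## 3. Synthesis of the algorithms

### 3.1. Hyperbolic octonions

Put $x_\pm=x_0\pm x_4$, $b_\pm=b_0\pm b_4$, $\mathbf u_\pm=\mathbf u\pm\mathbf v$ and $\mathbf p_\pm=\mathbf p\pm\mathbf r$. Compute

$$\mathbf f_\pm=\mathbf u_\pm\times\mathbf p_\pm-x_\mp\mathbf p_\pm-b_\pm\mathbf u_\pm,\qquad s_\pm=x_\pm b_\pm-\mathbf u_\pm\cdot\mathbf p_\mp.\tag{3}$$

Expanding (3) and comparing with (2) gives

$$\begin{aligned}
y_0&=\tfrac12(s_++s_-),&(y_1,y_2,y_3)&=\tfrac12(\mathbf f_-+\mathbf f_+)+(2x_0)\mathbf p+(2b_0)\mathbf u,\\
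y_4&=\tfrac12(s_+-s_-),&(y_5,y_6,y_7)&=\tfrac12(\mathbf f_--\mathbf f_+).
\end{aligned}\tag{4}$$

This procedure relies on the particular signs in (2). The next ones work for all signs.

### 3.2. Dyadic sign tables

Let $n$ be large, $\rho=\lceil2\log n\rceil$ and $K=n-2\rho$. Write $G=\mathbb Z_2^\rho\oplus V$, where $V=\mathbb Z_2^{n-\rho}$ has unit vectors $v_1,v_2,\dots$.

Split $\mathbb Z_2^\rho$ into $\lceil2^\rho/K\rceil$ lists of at most $K$ elements. For a list $p_1,\dots,p_{K'}$ put $t_i=(p_i,v_i)$. The sets

$$\{k_0+t_1,\dots,k_0+t_{K'}\},$$

taken over all lists and all $k_0\in V$, partition $G$. We call them *classes*, and we compute the outputs of one class together.

Let $\varphi(g)\in\{0,1\}^K$ consist of the first $K$ coordinates of the $V$-component of $g$, read as real numbers. If $g+h=k_0+t_i$, then $\varphi(g)$ and $\varphi(h+k_0)$ differ exactly in coordinate $i$. For such a cell put

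$$\gamma(g,h)=\frac{c(g,h)}{\varphi_i(g)-\varphi_i(h+k_0)}=\pm1.$$

Define $B_g=\sum_h\gamma(g,h)b_h$ and $X_h=\sum_g\gamma(g,h)x_g$, where both sums are restricted to cells with $g+h$ in the class. For $z\in\{0,1\}^K$ compute

$$W(z)=\sum_{\varphi(g)=z}x_gB_g-\sum_{\varphi(h+k_0)=z}X_hb_h.\tag{5}$$

Then

$$y_{k_0+t_i}=\sum_{z:\,z_i=1}W(z).\tag{6}$$

Indeed, a cell of the class contributes $\gamma(g,h)\big(\varphi_i(g)-\varphi_i(h+k_0)\big)x_gb_h$ to the right-hand side. This equals $c(g,h)x_gb_h$ if $g+h=k_0+t_i$, and it vanishes otherwise.

Every $B_g$ has the form $\sum_i\pm b_{a+t_i}$ with $a\in G$, and every $X_h$ has the form $\sum_i\pm x_{a+t_i}$. The algorithm begins by computing all these sums, for all lists, all $a$ and all signs. It then applies (5) and (6) to each class.

### 3.3. Reduction of an arbitrary group to a small abelian group

Let $N$ be large, $\ell=\log N$ and $D=\lceil2^{\ell^{2/5}}\rceil$. We use the following result.

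**Pyber's theorem [13].** *There is an absolute $\epsilon>0$ such that every group of order $N$ has an abelian subgroup of order at least $2^{\epsilon\sqrt{\log N}}$.*

Hence $G$ has an abelian subgroup $H$ with $|H|\ge D$. There are two cases.

*All primes dividing $|H|$ are at most $D$.* A composition series of $H$ then contains a subgroup $A$ with $D\le|A|\le D^2$. Divide the inputs into blocks $(x_{ga})_{a\in A}$ and $(b_{a'h})_{a'\in A}$, with fixed representatives $g$ of the left cosets and $h$ of the right cosets. For a given pair of blocks, the output index $gaa'h$ depends only on $aa'$.

*Some $t\in H$ has prime order $p>D$.* Cut each left coset of $\langle t\rangle$ into $\lceil p/D\rceil$ runs $g,gt,gt^2,\dots$ of length at most $D$. Cut the right cosets likewise into runs $h,th,t^2h,\dots$. There are at most $2N/D$ runs of each kind. For a pair of runs, the output index $gt^{i+j}h$ depends only on $i+j<2D$. We take $A=\mathbb Z_{2D}$ and pad the runs with zero inputs, choosing the missing coefficients arbitrarily in $\Lambda$.

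In both cases we obtain an abelian group $A$ of order $M$ with

$$D\le M\le D^2,$$

and at most $4N/M$ blocks of each kind, indexed by $A$. To compute (1), it suffices to compute a product of the form (1) over $A$ for every pair of blocks and to add its $M$ results to the appropriate outputs. Each pair has its own table with values in $\Lambda$.

### 3.4. The product over the small group

We write $A$ additively. A cube as in Section 3.2 would now save only a factor of order $\log M$. We recover the factor $\log N$ by replacing its edges with five-dimensional faces. The following labelling takes the place of the binary coordinates.

**Lemma 4.** *Let $\beta\ge2$ be an integer and $m=\lceil\frac12\log_\beta M\rceil$. There are $t_1,\dots,t_m\in A$ and $\varphi:A\to\{0,1,2\}^m$ such that:*

1. *the sums $t_S=\sum_{i\in S}t_i$, $S\subseteq\{1,\dots,m\}$, are distinct;*
2. *for each $S$, the labels $\varphi(a)$ and $\varphi(a+t_S)$ differ exactly in the coordinates of $S$, for all but at most $2|S|M/\beta$ elements $a$.*

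*Proof.* Write $A$ as a direct sum of nontrivial cyclic groups, and treat each summand $\mathbb Z_d$ separately.

If $d<\beta^2$, take one element $t_i$, a generator. Let $\varphi_i$ be a proper 3-colouring of the cycle it generates. This summand causes no exceptions.

If $d\ge\beta^2$, put $e=\lfloor\log_\beta d\rfloor$ and take the elements $1,\beta,\dots,\beta^{e-1}$. As labels take the parities of the lowest $e$ digits of $a\in\{0,\dots,d-1\}$ in base $\beta$. Adding $j$ distinct powers changes exactly the corresponding $j$ labels, unless one of those digits equals $\beta-1$ or the sum reaches $d$. The first event occurs for a fraction at most $j/\beta$ of the elements. So does the second, since each power is at most $d/\beta$.

In either case the summand supplies at least $\frac12\log_\beta d$ elements with distinct subset sums. Keep any $m$ of all the elements obtained, together with their labels, and add the exceptional fractions. ∎

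Take $\beta=\lceil\ell\rceil$. Then $m=\Theta(\ell^{2/5}/\log\ell)$, so for large $N$

$$\frac{\log m}{m^3}=o(1/\ell),\qquad 3^m\le\sqrt M.\tag{7}$$

The set $T=\{t_S:|S|=5\}$ has $\binom m5$ elements. A family of $\lceil(M/|T|)\ln|T|\rceil$ random translates of $T$ misses at most $M/|T|$ elements on average. Adding one translate for each missed element, we cover $A$ by translates $k_1+T,\dots,k_J+T$ with

$$J=O(M\log m/m^5).\tag{8}$$

Assign each output index to one translate containing it. The indices assigned to $k_j+T$, and the cells that contribute to them, form *class* $j$.

Consider a cell $(g,h)$ of class $j$, with $g+h=k_j+t_S$. Put

$$u=\varphi(-g),\qquad v=\varphi(h-k_j)=\varphi(-g+t_S).$$

Call the cell *regular* if $u$ and $v$ differ exactly on $S$. By Lemma 4, at most $10M^2/\beta$ cells in all are irregular. We evaluate their terms directly.

For a regular cell and $R\subseteq S$, let $z(R)$ agree with $v$ on $R$ and with $u$ elsewhere. These 32 points are distinct. For every five-element set $S'$,

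$$\sum_{R\subseteq S}(-1)^{|R|}\prod_{i\in S'}z(R)_i=
\begin{cases}\prod_{i\in S}(u_i-v_i),&S'=S,\\0,&S'\ne S.\end{cases}\tag{9}$$

The first case is the expansion of the product. In the second, some index lies in $S\setminus S'$, and inserting it into $R$ or removing it pairs off opposite terms.

For every regular cell of class $j$ and every $R\subseteq S$, place the term

$$\frac{(-1)^{|R|}}{\prod_{i\in S}(u_i-v_i)}\;c(g,h)\,x_gb_h\tag{10}$$

at the point $z(R)$. Let $W_j(z)$ be the sum of the terms placed at $z$. By (9), the regular part of the output with index $k_j+t_{S'}$ in class $j$ equals

$$\sum_{z\in\{0,1,2\}^m}\Big(\prod_{i\in S'}z_i\Big)W_j(z).\tag{11}$$

If $|R|\le2$, then $z(R)$ is within Hamming distance 2 of $u$, and we collect the term (10) with the others that contain $x_g$. If $|R|\ge3$, then $z(R)$ is within distance 2 of $v$, and we collect by $b_h$. This gives

$$W_j(z)=\sum_{g:\ \mathrm{dist}(z,\varphi(-g))\le2}x_gB_{j,g,z}\ +\sum_{h:\ \mathrm{dist}(z,\varphi(h-k_j))\le2}X_{j,h,z}\,b_h,\tag{12}$$

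where the $B$'s are linear forms in $b$ and the $X$'s are linear forms in $x$. These forms have three properties.

* **(a)** There are at most $JM(2m^2+1)$ forms of each kind, because a ball of radius 2 in $\{0,1,2\}^m$ has $2m^2+1$ points.
* **(b)** The forms of each kind have at most $16M^2$ terms altogether, because a cell contributes at most $1+5+10$ terms to them.
* **(c)** Each form is $\sum_i\lambda_i\kappa_i\xi_i$, where the $\xi_i$ are entries of one block and the $\lambda_i\in\Lambda$ are table entries. The positions of the $\xi_i$ in the block and the constants $\kappa_i$ depend neither on the table nor on the pair of blocks.

Property (c) lets different pairs of blocks share work. Suppose that $q\le\sqrt N$, and put

$$w=\Big\lfloor\frac{\ell}{2\log q}\Big\rfloor\ge\frac{\ell}{4\log q}.$$

Cut each form into pieces of $w$ terms, the last piece possibly shorter. The complete algorithm is as follows.

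1. For each block, compute each of its pieces for all choices of the $\lambda_i$. There are at most $q^w\le\sqrt N$ choices per piece.
2. For each pair of blocks, assemble the forms $B$ and $X$ from the appropriate pieces.
3. For each pair of blocks, evaluate (12), then (11), and add the irregular terms.
4. Add the results to the outputs of (1).

## 4. Estimation of computational complexity

### 4.1. Cost of the algorithms

*Proof of Proposition 3.* The initial sums and differences take 16 additions. The vectors $\mathbf f_\pm$ take 24 multiplications and 18 additions. The numbers $s_\pm$ take 8 multiplications and 6 additions. Finally, (4) takes 6 multiplications, 14 additions, 8 halvings and 2 doublings. ∎

With shifts neglected, as in [1], the total is 92 against 118. With our shifts counted it is 102. The price is that we use 38 multiplications where [1] uses 26.

*Proof of the upper bound in Theorem 2.* The lists have total length $2^\rho$, so the precomputed sums cost at most

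$$2N\cdot2^\rho\cdot2^K=2N^2/2^\rho\le2N^2/n^2$$

additions. The number of classes is $\lceil2^\rho/K\rceil2^{n-\rho}=(1+o(1))N/n$. For each class, (5) takes $2N$ multiplications and at most $2N$ additions, and (6) takes at most $K2^K\le N/n^3$ additions. ∎

*Proof of the upper bound in Theorem 1.* If $N$ is bounded or $q>\sqrt N$, the direct method suffices. Otherwise use the algorithm of Section 3.4.

By (b), Step 1 costs at most $32M^2\sqrt N$ operations per block. There are at most $8N/M$ blocks and $M=N^{o(1)}$, so this step costs at most $N^{3/2+o(1)}$. The remaining costs for one pair of blocks are listed in Table 1, using (a), (b), (7) and (8).

Table 1. Operations for one pair of blocks

| Task | Upper bound |
|---|---|
| Assembling the forms | $32M^2/w\le128M^2\log q/\ell$ |
| Evaluating (12) | $4JM(2m^2+1)=o(M^2/\ell)$ |
| Evaluating (11) | $2M3^m=o(M^2/\ell)$ |
| Irregular terms | $30M^2/\beta\le30M^2/\ell$ |
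| Step 4 | $M=o(M^2/\ell)$ |

There are at most $16N^2/M^2$ pairs. The total is therefore $O(N^2\log q/\ell)$, with an absolute constant. ∎

### 4.2. Lower bound for unrestricted algorithms

We use the theorem of Rónyai, Babai and Ganapathy [16]: *as the argument varies, $\mu$ polynomials of degree at most $d$ in $\nu$ variables exhibit at most $\binom{\mu d+\nu}{\nu}$ patterns of vanishing and nonvanishing.*

**Lemma 5.** *Let $N\ge16$ and let $s$ be an integer with $1\le s\le N^2/20$. Consider a family of bilinear maps $\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ whose members are distinguished by at most $N^3$ fixed tests of the form "this coefficient equals this number". Then at most $N^{17s+2N}$ members can be computed with at most $s$ operations.*

*Proof.* Pad an algorithm to exactly $s$ operations. Choose a point at which all its intermediate results are defined and all its divisors are nonzero. Write $f_1$ and $f_2$ for the linear and quadratic parts of the Taylor expansion of $f$ at this point. For each operation $f=u\circ v$ there are reals $\theta_1,\dots,\theta_4$ such that

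$$f_1=\theta_1u_1+\theta_2v_1,\qquad f_2=\theta_1u_2+\theta_2v_2+\theta_3u_1v_1+\theta_4v_1^2.\tag{13}$$

The term $u_1^2$ is absent because $u\pm v$, $uv$ and $u/v$ are all affine in $u$. For an input, $f_1$ is the corresponding increment and $f_2=0$. For a constant, both parts vanish. For an output, $f_2$ is the required bilinear form itself.

The *skeleton* of the algorithm records which input or earlier result is used for each operand and each output, all constants being given one common name. There are at most $(s+2N+1)^{2s+N}\le N^{4s+2N}$ skeletons.

Fix a skeleton. Induction on (13) shows that, at operation number $i$, the coefficients of $f_1$ and $f_2$ are polynomials in the $4s$ parameters $\theta$, of degrees at most $i$ and $2i$. Each test is thus the vanishing of a fixed polynomial of degree at most $2s$. The number of members computed with this skeleton is at most

$$\binom{2sN^3+4s}{4s}\le\big(e(N^3/2+1)\big)^{4s}\le(2N^3)^{4s}\le N^{13s}.$$

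Multiplying the two bounds proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Use the $qN^2\le N^3$ tests "$c(g,h)=\lambda$" and take $s=\lfloor N^2\log q/(20\log N)\rfloor$. For large $N$, at most

$$q^{17N^2/20}N^{2N}\le q^{9N^2/10}$$

of the $q^{N^2}$ tables have $L(c)\le s$. ∎

The same lemma shows that the customary hypercomplex rules do not lower the order of the cost, and that the group cannot be replaced by an arbitrary Latin square.

**Corollary 6.** *As $N\to\infty$:*

1. *Almost all dyadic sign tables in which $e_0$ is an identity and the other units pairwise anticommute need more than $N^2/(40\log N)$ operations.*
2. *For almost all Latin squares $*$ of order $N$, the product $y_k=\sum_{g*h=k}x_gb_h$ needs more than $N^2/20$ operations.*

*Proof.* The first family has $2^{N(N-1)/2}$ members. By Lemma 5, at most $2^{17N^2/40}N^{2N}$ of them are exceptions.

The second family has at least $(N!)^{2N}/N^{N^2}\ge(N/e^2)^{N^2}$ members [17, Chapter 17]. They are distinguished by which of the $N^3$ coefficients vanish, so at most $N^{17N^2/20+2N}$ of them are exceptions. ∎

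### 4.3. Lower bound for bilinear algorithms without constants

Counting whole algorithms gives only the constant $1/2$. We obtain $3/4$ by showing that any two of the three linear parts of an algorithm nearly determine the table.

*Proof of the lower bound in Theorem 2.* Let $0<\delta<3/4$ and $s=(3/4-\delta)N^2/n$. Consider an algorithm with at most $s$ operations, $r$ of them multiplications. Delete all unused operations.

The last stage is a network of additions and subtractions with $r$ inputs and $N$ outputs. Reversing its edges gives a network for the transposed map and changes the number of additions by $N-r$. This is the transposition principle [18, Chapter 13]. With new variables $z_k$ we obtain

$$\sum_{g,h}c(g,h)\,x_gb_hz_{g+h}=\sum_{i=1}^r\pm\,\xi_i(x)\,\eta_i(b)\,\zeta_i(z),\tag{14}$$

where the three families of linear forms together cost at most $s+N-2r$ additions.

Take the two cheapest families and multiply their corresponding members. The number of operations in this program is at most $\frac23(s+N-2r)+r$, and hence at most

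$$s'=\big\lfloor\tfrac23(s+N)\big\rfloor.$$

Let $U$ be the span of its products. Signs do not affect $U$, so we may assume that the only operations are $u+v$, $u-v$ and $uv$.

*Number of possible spaces $U$.* After merging duplicates, the program has $j\le s'$ operations with distinct results. Its $j!$ labellings then give distinct descriptions, each listing a type and two operands for every label. A description determines $U$. Allowing for the three possible pairs of families, the number of spaces is at most

$$3\sum_{j\le s'}\frac{\big(3(s'+2N)^2\big)^j}{j!}\le3(s'+1)\Big(\frac{3e(s'+2N)^2}{s'}\Big)^{s'}\le3(s'+1)N^{2s'}$$

for large $N$.

*Number of tables for one $U$.* By (14), the coefficient of each variable of the remaining family belongs to $U$. These $N$ coefficients are signed sums over fixed, pairwise disjoint sets of monomials. Let $E_1,\dots,E_N$ be the spans of these sets. Then

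$$\sum_k\dim(U\cap E_k)\le\dim U\le s'.$$

A subspace of $E_k$ of dimension $d$ contains at most $2^d$ sign vectors, since some $d$ coordinates determine its elements. Hence at most $2^{s'}$ tables are compatible with $U$.

The number of tables computed with at most $s$ operations is therefore at most

$$3(s'+1)N^{2s'}2^{s'}=2^{(1-4\delta/3+o(1))N^2},$$

which is a vanishing fraction of $2^{N^2}$. ∎

## 5. Conclusion

For every finite group of order $N$, the worst-case total cost of multiplication with a signed table is $\Theta(N^2/\log N)$. The group structure alone therefore guarantees a logarithmic saving over the direct method, and for almost all signs no larger order of saving is possible.

The general algorithms are asymptotic and are not intended for dimension eight. There, a separate factorization multiplies the hyperbolic octonions of [1] with 92 operations apart from shifts; we do not claim that 92 is minimal. For dyadic sign tables and bilinear algorithms without constants, the worst-case cost lies between $(3/4-o(1))N^2/\log N$ and $(4+o(1))N^2/\log N$. The exact constant remains open.
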